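\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

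\title{Asymptotic equivalence of the stochastic reflected forward-backward and proximal point algorithms, with exact step size conditions for H\"older operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic reflected forward-backward algorithm for the inclusion $0\in Ax+Bx$ in a Hilbert space, where $A$ is maximally monotone and $B$ is monotone and uniformly continuous. We prove that, almost surely, the iterates follow the exact proximal point algorithm for $A+B$ uniformly over an infinite horizon, and we prove a converse. The two algorithms therefore converge, weakly or strongly, on exactly the same problems. The step sizes $\gamma_n$ need not be monotone, square summable or bounded away from zero. For nonincreasing step sizes and variances $\sigma_n^2$, almost sure weak convergence holds on all problems with an $\alpha$-H\"older operator $B$, $0<\alpha<1$, if and only if $\sum\gamma_n^2=\infty$, $\sum\gamma_n^2\sigma_n^2<\infty$ and $\sum\gamma_n^{2/(1-\alpha)}<\infty$. These results contain the almost sure convergence theorem of Nguyen and V\~u and answer a question they left open.
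\end{abstract}

\noindent{\bf Keywords:} monotone inclusion, stochastic approximation, reflected method, proximal point algorithm, almost-orbit, H\"older continuity, almost sure convergence

\noindent{\bf Mathematics Subject Classifications (2020):} 47H05, 47J25, 62L20, 65K15, 90C15

\section{Introduction}

Variational inequalities, saddle point problems and many models in imaging and learning can be written as monotone inclusions in which one operator is accessible through its resolvent and the other through its values \cite{BC}. Given a maximally monotone operator $A$ and a single-valued monotone operator $B$ on a separable real Hilbert space $\HH$, the problem is to
\begin{equation}\label{e:prob}
\text{find $\overline x\in\HH$ such that }0\in(A+B)\overline x.
\end{equation}
For a $\mu$-Lipschitzian $B$, Tseng's method \cite{Ts} solves \eqref{e:prob} with two evaluations of $B$ per iteration. One evaluation is enough for the forward-reflected-backward method \cite{MT} and for the reflected forward-backward method \cite{CV,Ma}. Nguyen and V\~u \cite{NV} studied the stochastic form of the latter,
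\begin{equation}\label{e:srfb}
x_{n+1}=(\Id+\gamma_nA)^{-1}(x_n-\gamma_nr_n),
\end{equation}
where $r_n$ is an unbiased estimate of $B(2x_n-x_{n-1})$ with conditional variance $\sigma_n^2$.

Their main theorem \cite[Theorem 3.5]{NV} assumes $\gamma_n<(\sqrt2-1)/\mu$ and has two parts. If $(\gamma_n)$ is nondecreasing and $\sum\sigma_n^2<\infty$, the iterates converge weakly almost surely. If $(\gamma_n)$ is decreasing, $\dom A$ is bounded, $A$ or $B$ is uniformly monotone, and
\begin{equation}\label{e:RM}
(\gamma_n)\in\ell_2\setminus\ell_1,\qquad \sum\gamma_n^2\sigma_n^2<\infty,
\end{equation}
they converge strongly almost surely. Whether \eqref{e:RM} gives convergence without further assumptions on the operators is left open in \cite[Remark 3.9]{NV}.

Summable variances are also the usual hypothesis for stochastic extragradient and forward-backward-forward methods on merely monotone problems \cite{BMSV,CSSV,IJOT}. Nonvanishing variances have been handled by changing the method, through two step sizes in unconstrained finite-dimensional problems \cite{HIMM,YL}, regularization \cite{KNS} or anchoring \cite{KA}. Without Lipschitz continuity, convergence of the iterates is usually obtained by a line search \cite{IJOT2,Ts}.

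The aim of this paper is to determine when the unmodified iteration \eqref{e:srfb} converges. We show that, under mild conditions,
\begin{equation}\label{e:intro}
\lim_{m\to\infty}\ \sup_{n> m}\big\|x_n-J_{\gamma_{n-1}(A+B)}\cdots J_{\gamma_m(A+B)}x_m\big\|=0\quad\text{almost surely},
\end{equation}
although no resolvent of $A+B$ is ever computed. Together with a converse, this reduces the convergence of \eqref{e:srfb} on a given problem to that of the proximal point algorithm. Both parts of \cite[Theorem 3.5]{NV} become special cases, and the operator $B$ need only be uniformly continuous. For example, $\gamma_n=(n+1)^{-1/2}$ with batches of $\lceil\log^2(n+2)\rceil$ samples of bounded variance gives almost sure weak convergence for every Lipschitzian or H\"older operator $B$. No line search and no knowledge of the constant or the exponent are needed.

Section \ref{s:back} collects notation and auxiliary results. Section \ref{s:main} proves \eqref{e:intro}, its converse and their consequences. In the last section we obtain necessary and sufficient conditions on the step sizes and variances.

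\section{Notation and Background}\label{s:back}

The scalar product of $\HH$ is $\scal{\cdot}{\cdot}$. We write $\gra A$, $\zer A$ and $J_A=(\Id+A)^{-1}$ for the graph, the zero set and the resolvent of an operator $A$. Throughout, $A\colon\HH\to2^\HH$ is maximally monotone, $B\colon\HH\to\HH$ is monotone and uniformly continuous, and
\[
T=A+B,\qquad \zer T\neq\varnothing .
\]
Then $T$ is maximally monotone. Hence its resolvents are nonexpansive, $\zer T$ is closed, and $\gra T$ is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$ \cite{BC}.

\begin{definition}
Let $(\gamma_n)_{n\in\NN}$ be positive numbers.
\begin{enumerate}
\item A \emph{proximal orbit} is a sequence $(z_n)_{n\ge m}$, for some $m\in\NN$, such that $z_{n+1}=J_{\gamma_nT}z_n$. We then write $z_n=U_{n,m}z_m$.
\item $T$ is \emph{uniformly monotone at} $z\in\zer T$ if $\scal{x-z}{u}\ge\phi(\|x-z\|)$ for all $(x,u)\in\gra T$, where $\phi\ge0$ is increasing and vanishes only at $0$. It is \emph{odd} if $\gra T=-\gra T$.
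\item For $\alpha\in\left]0,1\right[$, we call $B$ \emph{$\alpha$-H\"older} if, for some $\mu>0$,
\[
(\forall x,y\in\HH)\quad\|Bx-By\|\le\mu\big(\|x-y\|^\alpha+\|x-y\|\big).
\]
This class includes the Lipschitzian operators.
\item For $\gamma>0$ we set
\[
\eta(\gamma)=\sup_{x,y\in\HH}\Big(\gamma\|Bx-By\|-\tfrac1{16}\|x-y\|\Big)\in[0,+\infty].
\]
\end{enumerate}
\end{definition}

The function $\eta$ lets us treat $B$ as Lipschitzian up to an additive error, a device familiar from universal gradient methods \cite{Ne}.

\begin{lemma}\label{l:eta}
There is $\kappa>0$ such that $\|Bx-By\|\le\kappa(1+\|x-y\|)$ for all $x,y$. As $\gamma\downarrow0$, we have $\eta(\gamma)=o(\gamma)$, and $\eta(\gamma)=\mathcal O(\gamma^{1/(1-\alpha)})$ if $B$ is $\alpha$-H\"older.
\end{lemma}

\begin{proof}
Let $\epsilon>0$. Subdividing segments and using uniform continuity, we find $K>0$ such that $\|Bx-By\|\le\epsilon+K\|x-y\|$ for all $x,y$. This gives $\kappa$, and also $\eta(\gamma)\le\epsilon\gamma$ for $\gamma\le1/(16K)$. In the H\"older case, $\eta(\gamma)\le\sup_{s\ge0}(\gamma\mu s^\alpha-s/32)$ for $\gamma\le1/(32\mu)$. The last expression is negative for $s>s_0=(32\mu\gamma)^{1/(1-\alpha)}$, and at most $\gamma\mu s_0^\alpha=s_0/32$ otherwise.
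\end{proof}

We use the following classical facts; see \cite{PS} for a survey.

\begin{lemma}\label{l:ppa}
Every proximal orbit $(z_n)_{n\ge m}$ satisfies $\sum\|z_{n+1}-z_n\|^2<\infty$. Moreover, the following hold, all limits being in $\zer T$.
\begin{enumerate}
\item If $\sum\gamma_n^2=\infty$, then $(z_n)$ converges weakly \cite{BL}.
\item If $\sum\gamma_n=\infty$, then $\sum_{n=m}^N\gamma_nz_{n+1}/\sum_{n=m}^N\gamma_n$ converges weakly \cite{Li}. The orbit itself then converges weakly if $T$ is the subdifferential of a proper lower semicontinuous convex function \cite{BL}, and strongly if $T$ is uniformly monotone at a zero.
\item If $(\gamma_n)$ is constant and $T$ is odd, then $(z_n)$ converges strongly \cite{BBR}.
\end{enumerate}
\end{lemma}

The first assertion (with $\phi=0$) and the uniformly monotone case follow by summing, for $z\in\zer T$, the inequalities
$\|z_{n+1}-z\|^2+\|z_{n+1}-z_n\|^2+2\gamma_n\phi(\|z_{n+1}-z\|)\le\|z_n-z\|^2$.

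The next lemma is the basic argument of the theory of almost-orbits \cite{AP,MK}.

\begin{lemma}\label{l:transfer}
Let $(p_n)_n$ and, for every large $m$, $(p_n^m)_n$ be sequences in $\HH$ such that $\epsilon_m=\limsup_n\|p_n-p^m_n\|\to0$. If every $(p^m_n)_n$ converges weakly (resp.\ strongly) to a point of $\zer T$, then so does $(p_n)$.
\end{lemma}

\begin{proof}
The limits $\ell_m$ satisfy $\|\ell_m-\ell_{m'}\|\le\epsilon_m+\epsilon_{m'}$, by weak lower semicontinuity of the norm. So they converge strongly to some $\ell\in\zer T$. For a unit vector $v$, $\limsup_n|\scal{p_n-\ell}{v}|\le\epsilon_m+\|\ell_m-\ell\|$, which tends to $0$. In the strong case the same bound holds for $\limsup_n\|p_n-\ell\|$.
\end{proof}

Let $(\Omega,\FF,\PP)$ be a probability space with a filtration $(\FF_n)_{n\in\NN}$. Conditional expectations given $\FF_n$ are understood in the generalized sense, that is, after localization on sets of $\FF_n$. We abbreviate ``almost surely'' to a.s.

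\begin{lemma}\label{l:RS}
Let $(Y_n)$, $(a_n)$, $(\beta_n)$, $(\xi_n)$ be adapted sequences with values in $\left[0,+\infty\right[$ such that
\[
(\forall n\ge m)\quad\E[Y_{n+1}|\FF_n]+\xi_n\le(1+a_n)Y_n+\beta_n\quad\text{a.s.}
\]
\begin{enumerate}
\item\label{l:RSi} {\rm(\cite[Theorem 1]{RS})} If $\sum(a_n+\beta_n)<\infty$ a.s., then a.s.\ $(Y_n)$ converges and $\sum\xi_n<\infty$.
\item\label{l:RSii} For all $\epsilon,\lambda>0$,
\[
\PP\Big(\sup_{n\ge m}Y_n>\lambda\Big)\le\frac{3\epsilon}\lambda+\PP\Big(Y_m+\sum_{n\ge m}\beta_n>\epsilon\Big)+\PP\Big(\sum_{n\ge m}a_n>1\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:RSii}: Set $\pi_n=\prod_{j=m}^{n-1}(1+a_j)$ and $\tau=\inf\{n\ge m: Y_m+\sum_{j=m}^n\beta_j>\epsilon\}$. Then
\[
M_n=1_{\{Y_m\le\epsilon\}}\Big(\frac{Y_{n\wedge\tau}}{\pi_{n\wedge\tau}}+\epsilon-Y_m-\sum_{j=m}^{(n\wedge\tau)-1}\beta_j\Big)
\]
is a nonnegative supermartingale with $M_m\le\epsilon$. Hence $\PP(\sup_nM_n>\lambda/3)\le3\epsilon/\lambda$. Outside the two events on the right-hand side of the claim, $\tau=\infty$ and $Y_n\le3M_n$ for all $n$.
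\end{proof}

\section{Algorithm and convergences}\label{s:main}

We consider the algorithm of \cite{NV}, with step sizes that may depend on the past.

\begin{algorithm}\label{a:main}
Let $x_{-1},x_0$ be $\FF_0$-measurable $\HH$-valued random variables. For every $n\in\NN$, let $\gamma_n>0$ be $\FF_n$-measurable and iterate
\begin{equation}
\left\lfloor
\begin{array}{l}
y_n=2x_n-x_{n-1}\\
\text{draw an $\FF_{n+1}$-measurable $r_n$ with }\E[r_n|\FF_n]=By_n\\
x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nr_n).
\end{array}\right.
\end{equation}
A \emph{run} is a sequence generated in this way, possibly starting at an index $m>0$ from points $x_{m-1},x_m$. It is \emph{exact} if its initial points are deterministic and $r_n=By_n$ for all $n$.
\end{algorithm}

We work under three conditions.
\begin{itemize}
\item[(C1)] $\sum_n(\gamma_{n+1}-\gamma_n)^2<\infty$ a.s.
\item[(C2)] Either (a) $B$ is $\mu$-Lipschitzian and $2\mu\gamma_n\le\bar t$ for all $n$, where $\mu>0$ and $\bar t<1$ are constants, or (b) $\sum_n\eta(\gamma_n)^2<\infty$ a.s.
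\item[(C3)] $\sum_n\gamma_n^2\,\E[\|r_n-By_n\|^2|\FF_n]\big/(1+\|y_n\|^2)<\infty$ a.s.
\end{itemize}

\begin{remark}\label{r:cond}
Some comments on these conditions are in order.
\begin{enumerate}
\item A tail of a run is a run, so (C2) is needed only from some deterministic index on.
\item\label{r:condii} Every bounded monotone sequence satisfies (C1). Every deterministic $(\gamma_n)\in\ell_2$ satisfies (C1) and, by Lemma \ref{l:eta}, (C2)(b) from some index on.
\item In \cite{NV}, $\FF_n=\sigma(x_0,\dots,x_n)$ and $r_n$ is not required to be $\FF_{n+1}$-measurable. That setting is covered by replacing $r_n$ with $\E[r_n|\FF_{n+1}]$, which does not increase the variance. The iterates are unchanged: condition on $\FF_{n+1}$ the inequality $\scal{(x_n-x_{n+1})/\gamma_n-r_n-u}{x_{n+1}-x}\ge0$, for $(x,u)$ in a countable dense subset of $\gra A$, and use the maximality of $A$.
\end{enumerate}
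\end{remark}

We begin with two pathwise lemmas, in which only (C2) is assumed. Set
\[
(t_n,\eta_n,c)=\begin{cases}\big(2\mu\gamma_n,\ 0,\ (1-\bar t)^2/24\big)&\text{under (C2)(a)},\\ \big(1/8,\ \eta(\gamma_n),\ 1/24\big)&\text{under (C2)(b)}.\end{cases}
\]
In both cases $0<t_n<1$, $0<c\le1/24$ and
\begin{equation}\label{e:lip}
(\forall x,y\in\HH)\quad\gamma_n\|Bx-By\|\le\tfrac12t_n\|x-y\|+\eta_n.
\end{equation}
For $n\ge0$ put $d_n=x_n-x_{n-1}$ and $e_n=\gamma_n(r_n-By_n)$. For $n\ge1$ put
\begin{align*}
k_n&=y_n-y_{n-1}=2d_n-d_{n-1},& g_n&=\gamma_n(By_n-By_{n-1}),\\
D_n&=\|d_n\|^2+\|d_{n-1}\|^2,& R_n&=\tfrac12t_{n-1}^2\|k_n\|^2,\\
\delta_n&=|\gamma_n-\gamma_{n-1}|,& \varepsilon_n&=\delta_n^2+\eta_n^2+\|e_n\|^2+\|e_{n-1}\|^2.
\end{align*}
Note that $\|k_n\|^2\le5D_n$ and that, by the definition of the resolvent,
\begin{equation}\label{e:incl}
-d_{n+1}/\gamma_n-r_n\in Ax_{n+1}.
\end{equation}
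The letter $C$ denotes positive constants that depend only on $\kappa$, $c$ and, under (C2)(a), $\mu$.

As in \cite{CV,Ma,NV}, the first lemma uses the monotonicity of $A$ at two consecutive iterates. We give that inequality a weight proportional to the step size, so that no bound on $\gamma_n/\gamma_{n-1}$ is needed.

\begin{lemma}\label{l:incr}
There is a constant $\bar\delta>0$ such that, whenever $n\ge1$ and $\delta_n\le\bar\delta$,
\[
2\scal{g_n}{d_n}\le R_n-R_{n+1}+(1-6c)\|d_n\|^2+cD_n+c\|d_{n+1}\|^2+C\varepsilon_n.
\]
\end{lemma}

\begin{proof}
Under (C2)(b), \eqref{e:lip} gives
\[
2\scal{g_n}{d_n}\le\tfrac18\|k_n\|\|d_n\|+2\eta_n\|d_n\|\le R_n+\tfrac34\|d_n\|^2+4\eta_n^2 .
\]
The claim follows, since $1-6c=3/4$ and $R_{n+1}\le\frac5{128}D_{n+1}\le cD_n+c\|d_{n+1}\|^2$.

Now assume (C2)(a) and write $t=t_n$. By \eqref{e:incl} and the monotonicity of $A$,
\[
\scal{d_{n+1}/\gamma_n-d_n/\gamma_{n-1}+r_n-r_{n-1}}{d_{n+1}}\le0 .
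\]
Multiplying by $2\mu\gamma_n\gamma_{n-1}$, we get
\[
t\scal{d_{n+1}-d_n+g_n}{d_{n+1}}\le\|\zeta_n\|\|d_{n+1}\|,\qquad
\zeta_n=(t_{n-1}-t)(d_{n+1}+g_n)+t_{n-1}e_n-te_{n-1}.
\]
Since $2\|g_n\|\le t\|k_n\|$, it follows that
\begin{align*}
2\scal{g_n}{d_n}&=2\scal{g_n}{d_n-2td_{n+1}}+4t\scal{g_n}{d_{n+1}}\\
&\le\tfrac12t^2\|k_n\|^2+\tfrac12\|d_n-2td_{n+1}\|^2-4t\scal{d_{n+1}-d_n}{d_{n+1}}+4\|\zeta_n\|\|d_{n+1}\|.
\end{align*}
For all $a,b\in\HH$, expanding the squares shows that
\[
\tfrac12t^2\|2a-b\|^2+\tfrac12\|b-2ta\|^2-4t\scal{a-b}{a}
=\big(1-\tfrac12(1-t)^2\big)\|b\|^2-t(1-t)\big(\|a-b\|^2+3\|a\|^2\big).
\]
For $a=d_{n+1}$ and $b=d_n$, the first term is $R_{n+1}$ and the right-hand side is at most $(1-6c)\|d_n\|^2$. Hence
\[
2\scal{g_n}{d_n}\le R_n-R_{n+1}+(1-6c)\|d_n\|^2+|t-t_{n-1}|\|k_n\|^2+4\|\zeta_n\|\|d_{n+1}\|.
\]
As $|t-t_{n-1}|=2\mu\delta_n$, the sum of the last two terms is at most
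\[
C\delta_n\big(D_n+\|d_{n+1}\|^2\big)+\tfrac c2\|d_{n+1}\|^2+C\big(\|e_n\|^2+\|e_{n-1}\|^2\big).
\]
It remains to choose $\bar\delta$ with $C\bar\delta\le c/2$.
\end{proof}

The second lemma is the key estimate. The cross term in $V_n$ below is modelled on that of \cite{CV,Ma,NV}, where the iterates are compared with a fixed zero. Here they are compared with an arbitrary proximal orbit. The error can be charged either to the increments of the run, as in \ref{l:cii}, or to those of the orbit, as in \ref{l:ciii}, and in both cases it is quadratic in them.

\begin{lemma}\label{l:comp}
Let $(z_n)_{n\ge m}$ be a proximal orbit with $m\ge1$. For $n\ge m$ set $u_n=x_n-z_n$, $b_n=\gamma_{n-1}(By_{n-1}-Bz_n)$ and
\[
V_n=\|u_n\|^2+2\scal{b_n}{d_n}+R_n+(1-2c)\|d_n\|^2+2c\|d_{n-1}\|^2+24\eta_{n-1}^2 .
\]
Then, for every $n\ge m$, the following hold.
\begin{enumerate}
\item\label{l:ci} $\frac14\|u_n\|^2+cD_n\le V_n\le C(\|u_n\|^2+D_n+\eta_{n-1}^2)$.
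\item\label{l:cii} $V_{n+1}\le(1+C\delta_n^2)V_n-2\scal{e_n}{u_n}+C(D_n+\|d_{n+1}\|^2+\varepsilon_n)$.
\item\label{l:ciii} If $\delta_n\le\bar\delta$, then $V_{n+1}+\frac c2D_n\le(1+C\delta_n^2)V_n-2\scal{e_n}{u_n}+C(\|z_{n+1}-z_n\|^2+\varepsilon_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:ci}: We have $y_{n-1}-z_n=u_n+d_n-k_n$, so the upper bound follows from \eqref{e:lip}. For the lower bound, we use $\scal{B(z_n+d_n)-Bz_n}{d_n}\ge0$, \eqref{e:lip} and Young's inequality:
\begin{align*}
2\scal{b_n}{d_n}&\ge2\gamma_{n-1}\scal{By_{n-1}-B(z_n+d_n)}{d_n}\\
&\ge-\big(\|u_n\|+t_{n-1}\|k_n\|+2\eta_{n-1}\big)\|d_n\|\\
&\ge-\tfrac34\|u_n\|^2-R_n-24\eta_{n-1}^2-\big(\tfrac13+\tfrac12+\tfrac1{24}\big)\|d_n\|^2 .
\end{align*}
We conclude because $1-2c-\frac78\ge c$.

For \ref{l:cii} and \ref{l:ciii}, put $h=z_{n+1}-z_n$ and $w=u_{n+1}-u_n=d_{n+1}-h$. We have $-h/\gamma_n-Bz_{n+1}\in Az_{n+1}$. Together with \eqref{e:incl} and the monotonicity of $A$, this gives
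\[
\scal{w+b_{n+1}+e_n}{u_{n+1}}\le0 .
\]
The monotonicity of $B$ gives $\scal{b_{n+1}}{y_n-z_{n+1}}\ge0$, that is,
\[
\scal{b_{n+1}}{u_{n+1}}\ge\scal{b_{n+1}}{x_{n+1}-y_n}=\scal{b_{n+1}}{d_{n+1}-d_n}.
\]
Since $2\scal{w}{u_{n+1}}=\|u_{n+1}\|^2-\|u_n\|^2+\|w\|^2$, we obtain
\begin{equation}\label{e:basic}
\|u_{n+1}\|^2+2\scal{b_{n+1}}{d_{n+1}}+\|w\|^2\le\|u_n\|^2+2\scal{b_{n+1}}{d_n}-2\scal{e_n}{u_n+w}.
\end{equation}
Next, $b_{n+1}=b_n+g_n+f_n$, where
\[
f_n=\gamma_n(Bz_n-Bz_{n+1})+(\gamma_n-\gamma_{n-1})(By_{n-1}-Bz_n).
\]
By \eqref{e:lip} and Lemma \ref{l:eta}, $\|f_n\|\le\frac12\|h\|+\eta_n+\kappa\delta_n(1+\|u_n+d_n-k_n\|)$. Thus, by \ref{l:ci},
\begin{equation}\label{e:f}
\|f_n\|^2\le\tfrac12\|h\|^2+C(\varepsilon_n+\delta_n^2V_n).
\end{equation}
From \eqref{e:basic} and the definition of $V_n$ we get
\begin{equation}\label{e:V}
V_{n+1}\le V_n-2\scal{e_n}{u_n}+S_n-\|w\|^2+2\|f_n\|\|d_n\|+2\|e_n\|\|w\|,
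\end{equation}
where
\[
S_n=2\scal{g_n}{d_n}+R_{n+1}-R_n+(1-2c)\|d_{n+1}\|^2-(1-4c)\|d_n\|^2-2c\|d_{n-1}\|^2+24\eta_n^2 .
\]

\ref{l:cii}: By \eqref{e:lip}, $S_n\le C(D_n+\|d_{n+1}\|^2+\varepsilon_n)$. By \eqref{e:f} and $\|h\|^2\le2\|w\|^2+2\|d_{n+1}\|^2$,
\[
2\|f_n\|\|d_n\|\le\tfrac12\|f_n\|^2+2\|d_n\|^2\le\tfrac12\|w\|^2+C\big(D_n+\|d_{n+1}\|^2+\varepsilon_n+\delta_n^2V_n\big).
\]
Also $2\|e_n\|\|w\|\le\frac12\|w\|^2+2\|e_n\|^2$. Insert these three bounds in \eqref{e:V}.

\ref{l:ciii}: Lemma \ref{l:incr} gives $S_n\le(1-c)\|d_{n+1}\|^2-cD_n+C\varepsilon_n$. Moreover,
\begin{gather*}
(1-c)\|d_{n+1}\|^2=(1-c)\|w+h\|^2\le(1-c^2)\|w\|^2+c^{-1}\|h\|^2,\\
2\|e_n\|\|w\|\le c^2\|w\|^2+c^{-2}\|e_n\|^2,\qquad 2\|f_n\|\|d_n\|\le\tfrac c2D_n+\tfrac2c\|f_n\|^2 .
\end{gather*}
Insert these bounds in \eqref{e:V} and use \eqref{e:f}.
\end{proof}

\begin{theorem}\label{t:main}
Suppose that {\rm(C1)} and {\rm(C2)} are satisfied. The following hold.
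\begin{enumerate}
\item\label{t:i} For every run satisfying {\rm(C3)}, almost surely $(x_n)$ is bounded, $\sum\|x_{n+1}-x_n\|^2<\infty$, and
\[
\lim_{m\to\infty}\ \sup_{n\ge m}\|x_n-U_{n,m}x_m\|=0 .
\]
\item\label{t:ii} Let $(\gamma_n)$ be deterministic and let $(z_n)$ be a proximal orbit. Let $(x^m_n)_n$ be the exact run started at index $m$ from $x^m_{m-1}=x^m_m=z_m$. Then
\[
\lim_{m\to\infty}\ \sup_{n\ge m}\|x^m_n-z_n\|=0 .
\]
\item\label{t:iii} Let $(\gamma_n)$ be deterministic. Then the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Every proximal orbit converges weakly to a point of $\zer T$.
\item[\rm(b)] Every run satisfying {\rm(C3)} converges weakly a.s.\ to a $\zer T$-valued random variable.
\item[\rm(c)] Every exact run converges weakly to a point of $\zer T$.
\end{itemize}
The same equivalence holds for strong convergence.
\end{enumerate}
\end{theorem}

\begin{proof}
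\ref{t:i}: We may assume that the run starts at index $0$. Fix a constant $C$ for which Lemma \ref{l:comp} holds. Write $\E[\|e_n\|^2|\FF_n]=s_n(1+\|y_n\|^2)$, so that $\sum s_n<\infty$ a.s. The vector $\bar d_n=J_{\gamma_nA}(x_n-\gamma_nBy_n)-x_n$ is $\FF_n$-measurable, and the nonexpansiveness of the resolvent gives
\begin{equation}\label{e:dbar}
\|d_{n+1}-\bar d_n\|\le\|e_n\|,\qquad\E[\|d_{n+1}\|^2|\FF_n]\le2\|\bar d_n\|^2+2\E[\|e_n\|^2|\FF_n]<\infty\quad\text{a.s.}
\end{equation}

\emph{Step 1: comparison with a zero.} Apply Lemma \ref{l:comp} to a constant orbit $z_n\equiv z\in\zer T$. Set $W_n=V_n+C\|e_{n-1}\|^2$ and $\chi_n=1_{\{\delta_n>\bar\delta\}}$; both are $\FF_n$-measurable. We use Lemma \ref{l:comp}\ref{l:ciii} when $\chi_n=0$ and Lemma \ref{l:comp}\ref{l:cii} when $\chi_n=1$. Since $\E[e_n|\FF_n]=0$, we obtain
\begin{align*}
\E[W_{n+1}|\FF_n]+\tfrac c2D_n\le{}&(1+C\delta_n^2)W_n+2Cs_n(1+\|y_n\|^2)+C(\delta_n^2+\eta_n^2)\\
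&+(C+1)\chi_n\big(D_n+\E[\|d_{n+1}\|^2|\FF_n]\big).
\end{align*}
The last term is finite by \eqref{e:dbar} and vanishes for all large $n$ by (C1), so it is a.s.\ summable. As $y_n=z+u_n+d_n$, Lemma \ref{l:comp}\ref{l:ci} bounds $1+\|y_n\|^2$ by a constant multiple of $1+W_n$. Lemma \ref{l:RS}\ref{l:RSi} therefore shows that, a.s., $(W_n)$ converges and $\sum D_n<\infty$.

In particular $(x_n)$ and $(y_n)$ are a.s.\ bounded, whence $\sum\E[\|e_n\|^2|\FF_n]<\infty$ a.s. Lemma \ref{l:RS}\ref{l:RSi}, applied to $Y_n=\sum_{j<n}\|e_j\|^2$, gives $\sum\|e_n\|^2<\infty$ a.s. By \eqref{e:dbar}, the series $\sum\|\bar d_n\|^2$ and then $\sum\E[\|d_{n+1}\|^2|\FF_n]$ converge a.s. Altogether,
\begin{equation}\label{e:beta}
\sum_n\beta_n<\infty\ \text{ a.s.},\qquad\text{where }\beta_n=C\,\E\big[D_n+\|d_{n+1}\|^2+\varepsilon_n\,\big|\,\FF_n\big].
\end{equation}

\emph{Step 2: comparison with the orbit issued from $x_m$.} For $m\ge1$, let $(V^m_n)_{n\ge m}$ be the sequence of Lemma \ref{l:comp} associated with $z_n=U_{n,m}x_m$. This orbit is adapted, because $(\gamma,x)\mapsto J_{\gamma T}x$ is continuous. By Lemma \ref{l:comp}\ref{l:ci} and \ref{l:cii},
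\[
V^m_m\le C(D_m+\eta_{m-1}^2),\qquad\E[V^m_{n+1}|\FF_n]\le(1+C\delta_n^2)V^m_n+\beta_n .
\]
The variables $\beta_n$ and $\delta_n$ do not depend on $m$. Hence, by Step 1, (C1) and (C2), both $V^m_m+\sum_{n\ge m}\beta_n$ and $\sum_{n\ge m}\delta_n^2$ tend to $0$ a.s. Lemma \ref{l:RS}\ref{l:RSii} yields $\limsup_m\PP(\sup_nV^m_n>\lambda)\le3\epsilon/\lambda$ for all $\epsilon,\lambda>0$. By Lemma \ref{l:comp}\ref{l:ci},
\[
\Delta_m=\sup_{n\ge m}\|x_n-U_{n,m}x_m\|
\]
thus tends to $0$ in probability, and so a.s.\ along a subsequence. For $n\ge m'\ge m$, the nonexpansiveness of $U_{n,m'}$ gives
\[
\|x_n-U_{n,m'}x_{m'}\|\le\|x_n-U_{n,m}x_m\|+\|U_{m',m}x_m-x_{m'}\|\le2\Delta_m .
\]
So $\Delta_{m'}\le2\Delta_m$, and the whole sequence $(\Delta_m)$ tends to $0$ a.s.

\ref{t:ii}: Take $m$ so large that $\delta_n\le\bar\delta$ for $n>m$. Apply Lemma \ref{l:comp} to the run $(x^m_n)$ and the orbit $(z_n)_{n\ge m+1}$. We have $d_m=0$ and
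\[
x^m_{m+1}=J_{\gamma_mA}(z_m-\gamma_mBz_m),\qquad z_{m+1}=J_{\gamma_mA}(z_m-\gamma_mBz_{m+1}).
\]
Hence $\|u_{m+1}\|\le\frac12\|z_{m+1}-z_m\|+\eta_m$ and $\|d_{m+1}\|\le\|u_{m+1}\|+\|z_{m+1}-z_m\|$. It follows that $V_{m+1}\le C(\|z_{m+1}-z_m\|^2+\eta_m^2)$. Iterating Lemma \ref{l:comp}\ref{l:ciii} with $e_n=0$, we find
\[
\sup_{n\ge m}\|x^m_n-z_n\|^2\le C\exp\Big(C\sum_{n>m}\delta_n^2\Big)\sum_{n\ge m}\big(\|z_{n+1}-z_n\|^2+\delta_n^2+\eta_n^2\big).
\]
This tends to $0$ by Lemma \ref{l:ppa}, (C1) and (C2).

\ref{t:iii}: The implication (a)$\Rightarrow$(b) follows from \ref{t:i} and Lemma \ref{l:transfer}; the limit is measurable because $\HH$ is separable. The implication (b)$\Rightarrow$(c) is clear. Finally, (c)$\Rightarrow$(a) follows from \ref{t:ii} and Lemma \ref{l:transfer}.
\end{proof}

\begin{corollary}\label{c:conv}
Under {\rm(C1)--(C3)}, the following hold almost surely, all limits being in $\zer(A+B)$.
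\begin{enumerate}
\item\label{c:i} If $\sum\gamma_n^2=\infty$, then $(x_n)$ converges weakly.
\item\label{c:ii} If $\sum\gamma_n=\infty$, then $\sum_{n\le N}\gamma_nx_{n+1}/\sum_{n\le N}\gamma_n$ converges weakly. The sequence $(x_n)$ itself then converges weakly if $A+B$ is the subdifferential of a proper lower semicontinuous convex function, and strongly if $A+B$ is uniformly monotone at a zero.
\item If $(\gamma_n)$ is constant and $A+B$ is odd, then $(x_n)$ converges strongly.
\end{enumerate}
\end{corollary}

\begin{proof}
On each path where the conclusion of Theorem \ref{t:main}\ref{t:i} holds, combine Lemmas \ref{l:ppa} and \ref{l:transfer}. For the averages, note that if $\sum\gamma_n=\infty$, the averages of $(x_n)$ and of $(U_{n,m}x_m)_n$ differ by at most $\Delta_m+o(1)$ as $N\to\infty$.
\end{proof}

In particular, the variances may decay arbitrarily slowly, and $B$ may have any modulus of uniform continuity.

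\begin{corollary}\label{c:slow}
Let $(\sigma_n)$ be real numbers with $\liminf_NN^{-1}\sum_{n<N}\sigma_n^2=0$. There are deterministic nonincreasing step sizes such that every run with $\E[\|r_n-By_n\|^2|\FF_n]\le\sigma_n^2(1+\|y_n\|^2)$ converges weakly a.s.\ to a $\zer(A+B)$-valued random variable.
\end{corollary}

\begin{proof}
Let $N_0=0$. By the hypothesis and Lemma \ref{l:eta}, there are integers $N_j>2N_{j-1}$ such that $N_j^{-1}\sum_{n<N_j}\sigma_n^2\le2^{-j}$ and $N_j\,\eta(N_j^{-1/2})^2\le2^{-j}$. Set $\gamma_n=N_j^{-1/2}$ for $N_{j-1}\le n<N_j$. Over this block, $\sum\gamma_n^2\ge1/2$, while $\sum\gamma_n^2\sigma_n^2\le2^{-j}$ and $\sum\eta(\gamma_n)^2\le2^{-j}$. So Corollary \ref{c:conv}\ref{c:i} applies.
\end{proof}

We turn to the question of \cite[Remark 3.9]{NV}. By Remark \ref{r:cond}\ref{r:condii}, Theorem \ref{t:main}\ref{t:iii} applies to every deterministic $(\gamma_n)\in\ell_2\setminus\ell_1$. Thus all runs satisfying \eqref{e:RM} converge a.s.\ to a solution precisely when all proximal orbits converge to a solution. In general they do not. If $\HH=\mathbb C$, seen as a real plane, and $Tx=ix$, then
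\begin{equation}\label{e:rot}
|z_{n+1}|^2=|z_n|^2/(1+\gamma_n^2),
\end{equation}
and no nonzero orbit tends to the unique zero. The answer is then negative for every splitting $T=A+B$. It becomes positive for all problems if the same algorithm is applied to an equivalent inclusion with one auxiliary variable. This reformulation is known for continuous-time saddle flows \cite{YM}.

\begin{corollary}\label{c:lift}
Let $(\gamma_n)\in\ell_2\setminus\ell_1$ be deterministic and positive, and let $x_{-1},x_0,v_{-1},v_0\in\HH$. With $r_n$ as in Algorithm \ref{a:main} and satisfying {\rm(C3)}, iterate
\[
\left\lfloor
\begin{array}{l}
y_n=2x_n-x_{n-1},\quad p_n=y_n-2v_n+v_{n-1}\\
x_{n+1}=J_{\gamma_nA}\big(x_n-\gamma_n(r_n+p_n)\big)\\
v_{n+1}=v_n+\gamma_np_n .
\end{array}\right.
\]
Then $(x_n)$ converges weakly a.s.\ to a $\zer(A+B)$-valued random variable.
\end{corollary}

\begin{proof}
This is Algorithm \ref{a:main} on $\HH\times\HH$ for $\mathbf A(x,v)=Ax\times\{0\}$ and $\mathbf B(x,v)=(Bx+x-v,\,v-x)$, and (C1)--(C3) hold from some index on. The zeros of $\mathbf T=\mathbf A+\mathbf B$ are the points $\mathbf z=(z,z)$ with $z\in\zer T$. By Theorem \ref{t:main}\ref{t:iii}, it suffices to show that every proximal orbit $\mathbf z_n=(z_n,z_n')$ of $\mathbf T$ converges weakly to such a point.

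Put $\mathbf q_{n+1}=(q_{n+1},q'_{n+1})=(\mathbf z_n-\mathbf z_{n+1})/\gamma_n\in\mathbf T\mathbf z_{n+1}$, so that $q'_{n+1}=z'_{n+1}-z_{n+1}$. If $\mathbf q\in\mathbf T(x,v)$ and $\tilde{\mathbf q}\in\mathbf T(\tilde x,\tilde v)$, then
\[
\scal{\mathbf q-\tilde{\mathbf q}}{(x-\tilde x,v-\tilde v)}\ge\|(x-\tilde x)-(v-\tilde v)\|^2 .
\]
Applying this to $\mathbf z_{n+1}$ and a zero $\mathbf z$, and then to $\mathbf z_{n+1}$ and $\mathbf z_n$, we get
\[
\|\mathbf z_{n+1}-\mathbf z\|^2+2\gamma_n\|q'_{n+1}\|^2\le\|\mathbf z_n-\mathbf z\|^2,\qquad
\|\mathbf q_{n+1}\|^2+2\gamma_n\|q_{n+1}-q'_{n+1}\|^2\le\|\mathbf q_n\|^2 .
\]
Hence $\sum\gamma_n\|\mathbf q_{n+1}\|^2<\infty$ and $(\|\mathbf q_n\|)$ is nonincreasing. Since $\sum\gamma_n=\infty$, we have $\mathbf q_n\to0$. So all weak cluster points of the Fej\'er monotone sequence $(\mathbf z_n)$ are zeros of $\mathbf T$, and it converges weakly to a zero \cite[Theorem 5.5]{BC}.
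\end{proof}

\begin{remark}
We compare these results with earlier work.
\begin{enumerate}
\item Corollary \ref{c:conv}\ref{c:i} contains \cite[Theorem 3.5(i)]{NV}, and it requires neither summable variances, nor nondecreasing step sizes, nor Lipschitz continuity. Corollary \ref{c:conv}\ref{c:ii} contains \cite[Theorem 3.5(ii)]{NV}, and it requires neither a bounded domain, nor monotone or square summable step sizes, nor Lipschitz continuity. We do not address the rates obtained in \cite{NV}.
\item The closest earlier equivalence theorem is due to Contreras and Peypouquet \cite{CP}; see also \cite[Section 8]{PS}. It compares deterministic forward-backward iterations with the continuous semigroup, for a cocoercive $B$, summable errors and step sizes in $\ell_2\setminus\ell_1$. Outside $\ell_2$ the semigroup is no longer the right model: for $Tx=ix$ it is periodic, while the iterates converge.
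\item The view of optimistic and reflected methods as approximations of the proximal point method is not new \cite{MOP,RT}. To our knowledge, the two-sided comparison over an infinite horizon in Theorem \ref{t:main} is new even without noise. It does not follow by adding up the one-step discrepancies, which in general are only square summable.
\item The failure of the stochastic extragradient method on a rotation is shown in \cite{HIMM}, so the negative example \eqref{e:rot} is expected. Theorem \ref{t:main}\ref{t:iii} adds the exact description of the problems on which failure occurs.
\end{enumerate}
\end{remark}

\section{Necessary conditions for convergence}\label{s:nec}

Let $(\gamma_n)$ and $(\sigma_n)$ be deterministic, with $\gamma_n>0$ and $\sigma_n\ge0$. We say that they \emph{guarantee convergence} for a class of monotone operators if Algorithm \ref{a:main}, started at index $0$, converges weakly a.s.\ to a zero of $A+B$ whenever $B$ is in the class, $A$ is maximally monotone, $\zer(A+B)\ne\varnothing$ and $\E[\|r_n-By_n\|^2|\FF_n]\le\sigma_n^2$ for all $n$. The space $\HH$ and the initial points are arbitrary.

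We first show that the condition which (C2)(b) imposes for H\"older operators cannot be weakened. In the example below, one coordinate keeps oscillating at the scale $\gamma_n^{1/(1-\alpha)}$, and this oscillation pushes the other coordinate along the solution set.

\begin{lemma}\label{l:ex}
Let $\alpha\in\left]0,1\right[$ and $A=0$. There is a monotone $\alpha$-H\"older operator $B$ on $\RR^2$, with $\zer B\neq\varnothing$, that has the following property. For every nonincreasing $(\gamma_n)$ with $\sum\gamma_n^{2/(1-\alpha)}=\infty$, some exact run started at index $0$ is unbounded.
\end{lemma}

\begin{proof}
\emph{The operator.} Write $s_+=\max\{s,0\}$ and set
\begin{gather*}
\varphi(p)=\operatorname{sign}(p)|p|^\alpha,\qquad\psi(p)=\min\{|p|,1\}^{1+\alpha},\\
h_1(s)=2\alpha(\min\{s_+,1\}-1),\qquad h_2(s)=\begin{cases}\alpha s_+,&s\le1,\\ \alpha/s,&s\ge1,\end{cases}\\
B(s,p)=\big(h_1(s)-h_2(s)\psi(p),\ \varphi(p)\big).
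\end{gather*}
The first component is bounded and Lipschitzian, and $|\varphi(p)-\varphi(p')|\le2|p-p'|^\alpha$. So $B$ is $\alpha$-H\"older, and $B(1,0)=0$. Off the five lines $s\in\{0,1\}$, $p\in\{0,\pm1\}$, it is of class $C^1$, with Jacobian matrix
\[
\begin{pmatrix}h_1'-h_2'\psi&-h_2\psi'\\0&\alpha|p|^{\alpha-1}\end{pmatrix}.
\]
We have $\alpha(h_1'-h_2'\psi)\ge h_2^2\psi$. Indeed, equality holds for $s<0$ and $s>1$, while for $0<s<1$ the left-hand side is at least $\alpha^2$. Also $(\psi')^2\le4\psi|p|^{\alpha-1}$. Therefore
\[
4(h_1'-h_2'\psi)\,\alpha|p|^{\alpha-1}\ge(h_2\psi')^2,
\]
and the symmetric part of the Jacobian matrix is positive semidefinite. This gives $\scal{Bx-By}{x-y}\ge0$ when the segment $[x,y]$ meets the five lines in finitely many points. By continuity, $B$ is monotone.

\emph{The second coordinate.} Write $x_n=(s_n,p_n)$ and $\tau_n=2p_n-p_{n-1}$. Then $p_{n+1}=p_n-\gamma_n\varphi(\tau_n)$. The map $(p_{n-1},p_n)\mapsto(p_n,p_{n+1})$ is a homeomorphism of $\RR^2$ whose inverse is of class $C^1$, because $\varphi^{-1}$ is. The same is then true of $\Psi_N\colon(p_{-1},p_0)\mapsto(p_{N-1},p_N)$. The initial values for which $\tau_n=0$ form the image of a line under $\Psi_n^{-1}$, which is a closed null set. Off these sets, $\Psi_N$ is of class $C^1$ and
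\[
|\det\Psi_N'|=\prod_{n<N}\alpha\gamma_n|\tau_n|^{\alpha-1}=\prod_{n<N}\alpha\,\theta_n^{\alpha-1},\qquad\text{where }\theta_n=|\tau_n|\,\gamma_n^{-1/(1-\alpha)} .
\]
At each step, $1+\max\{|p_n|,|p_{n-1}|\}$ grows at most by the factor $K=1+3\gamma_0$. Hence $\Psi_N([-1,1]^2)$ has area at most $16K^{2N}$. Since $\Psi_N$ is injective, the change of variables formula gives
\[
\int_{[-1,1]^2}\sum_N(2K^2)^{-N}|\det\Psi_N'|<\infty .
\]
We can therefore fix $(p_{-1},p_0)$ such that no $\tau_n$ vanishes and $|\det\Psi_N'|\le(2K^2)^N$ for all large $N$. For such $N$, the geometric mean of $\theta_0,\dots,\theta_{N-1}$ is at least $\theta=(\alpha/(2K^2))^{1/(1-\alpha)}$. By the inequality of arithmetic and geometric means, $\sum_{n<N}(\theta_n^{1+\alpha}-\theta^{1+\alpha})\ge0$ for all large $N$, so these partial sums are bounded below. By Abel summation, they remain bounded below when the terms are multiplied by the nonincreasing weights $\gamma_n^{2/(1-\alpha)}$. Consequently,
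\begin{equation}\label{e:div}
\sum_n\gamma_n|\tau_n|^{1+\alpha}=\sum_n\gamma_n^{2/(1-\alpha)}\theta_n^{1+\alpha}=\infty .
\end{equation}

\emph{The first coordinate.} Take $s_{-1}=s_0=1$. By induction, $(s_n)$ is nondecreasing, $2s_n-s_{n-1}\ge1$, and
\[
s_{n+1}=s_n+\frac{\alpha\gamma_n\psi(\tau_n)}{2s_n-s_{n-1}} .
\]
If $(x_n)$ were bounded, then $s_{n+1}-s_n$ would be at least a fixed positive multiple of $\gamma_n|\tau_n|^{1+\alpha}$. By \eqref{e:div} we would get $s_n\to\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{t:exact}
The following hold.
\begin{enumerate}
\item\label{t:ei} Let $\alpha\in\left]0,1\right[$ and let $(\gamma_n)$ be nonincreasing. Then $(\gamma_n)$ and $(\sigma_n)$ guarantee convergence for the monotone $\alpha$-H\"older operators if and only if
\begin{equation}\label{e:three}
\sum_n\gamma_n^2=\infty,\qquad\sum_n\gamma_n^2\sigma_n^2<\infty,\qquad\sum_n\gamma_n^{2/(1-\alpha)}<\infty .
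\end{equation}
\item Let $(\gamma_n)$ satisfy {\rm(C1)} and $\sup_n\gamma_n<1/(2\mu)$. Then $(\gamma_n)$ and $(\sigma_n)$ guarantee convergence for the monotone $\mu$-Lipschitzian operators if and only if the first two conditions in \eqref{e:three} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary \ref{c:conv}\ref{c:i}. In case \ref{t:ei}, (C1) holds by monotonicity, and (C2)(b) holds from some index on by Lemma \ref{l:eta}.

For necessity, suppose first that $\sum\gamma_n^2<\infty$. Take $\HH=\mathbb C$, $Ax=ix$, $B=0$, $r_n=0$ and $x_0\neq0$. By \eqref{e:rot}, $(x_n)$ does not tend to the unique zero. Suppose next that $\sum\gamma_n^2\sigma_n^2=\infty$. Take $\HH=\RR$, $A=B=0$ and $r_n=\pm\sigma_n$ with independent fair signs. Then $x_N=x_0-\sum_{n<N}\gamma_nr_n$ diverges a.s.\ by Kolmogorov's three series theorem. Finally, the third condition is necessary in case \ref{t:ei} by Lemma \ref{l:ex}.
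\end{proof}

The last result concerns (C1). It shows that a condition of this kind is needed even for linear operators and very small step sizes.

\begin{proposition}\label{p:C1}
Let $\HH=\mathbb C$ and $Bx=ix$, so that $B$ is monotone and $1$-Lipschitzian.
\begin{enumerate}
\item\label{p:i} Let $(\gamma_n)$ alternate between two distinct positive numbers $a$ and $b$. Then there are a linear maximally monotone $A$ and an exact run with $|x_n|$ unbounded.
\item\label{p:ii} Let $A=-B$, $\gamma>0$ and $\rho_n\ge0$, with $\gamma+\rho_n\le1/4$ and $\sum\rho_n^2=\infty$. Then there are adapted step sizes $\gamma_n\in\{\gamma,\gamma+\rho_n\}$ and estimates with summable variances for which $(x_n)$ is a.s.\ unbounded.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t>0$ put $q(t)=-it/(1-it)$, so that $|q(t)|=t/\sqrt{1+t^2}$.

\ref{p:i}: Let $\gamma_0=a$ and $Ax=i(s-1)x$ with $s\in\RR$. The iteration reads
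\[
d_{n+1}=i\gamma_n(d_{n+1}-d_n-sx_{n+1}).
\]
The complex linear map $(x_0,d_0)\mapsto(x_2,d_2)$ depends smoothly on $s$. For $s=0$ its eigenvalues are $1$, with eigenvector $(1,0)$, and $q(a)q(b)\ne1$. For small $s$ it therefore has a smooth eigenvalue $\lambda(s)$ with a smooth eigenvector $(1,d_0(s))$, where $\lambda(0)=1$ and $d_0(0)=0$. Along the corresponding run, $d_2=\lambda d_0$ and $\lambda=1+d_1+d_2$. Denoting derivatives at $s=0$ by dots, we have $\dot d_2=\dot d_0$ and
\[
\dot d_1=ia(\dot d_1-\dot d_0-1),\qquad\dot d_0=ib(\dot d_0-\dot d_1-1).
\]
Solving this system gives
\[
\dot\lambda=\dot d_0+\dot d_1=\frac{(a-b)^2}{1-i(a+b)}-i(a+b).
\]
Since $\re\dot\lambda>0$, we have $|\lambda(s)|>1$ for small $s>0$, and $x_{2n}=\lambda(s)^n$ is unbounded.

\ref{p:ii}: As $(\rho_n)\notin\ell_2$, there is a nonnegative $(\sigma_n)\in\ell_2$ with $\sum\sigma_n\rho_{n+1}=\infty$. Replacing $\sigma_n$ with $\sum_{j\le n}(3/4)^{n-j}\sigma_j$ preserves both properties and ensures $\sigma_{n+1}\ge\frac34\sigma_n$. Let $(\xi_n)$ be independent and uniformly distributed on the unit circle, and let $\FF_n=\sigma(\xi_j:j<n)$. Take $r_n=By_n+i\sigma_n\xi_n$ and $x_{-1}=x_0=0$. The iteration reads
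\[
d_{n+1}=q(\gamma_n)(d_n+\sigma_n\xi_n).
\]
Put $\omega_n=q(\gamma+\rho_n)-q(\gamma)$ and $X_n=(\re(\omega_nd_n))_+$. Choose $\gamma_n=\gamma+\rho_n$ if $X_n>0$, and $\gamma_n=\gamma$ otherwise. We have $|\omega_n|\ge\rho_n/2$ and $\gamma/2\le|q(\gamma_n)|\le1/4$, and by induction $|d_n|\le\sigma_n/2$. Summing the real parts of $d_{n+1}-q(\gamma)d_n$ gives
\begin{equation}\label{e:drift}
\re\big(x_N-q(\gamma)x_{N-1}\big)=\sum_{n<N}X_n+\sum_{n<N}\re\big(q(\gamma_n)\sigma_n\xi_n\big).
\end{equation}
The last sum is a martingale bounded in $L^2$, so it converges a.s.

Conditionally on $\FF_n$, with probability at least $1/6$ we have $\re(\omega_{n+1}q(\gamma_n)\xi_n)\ge\frac{\sqrt3}2|\omega_{n+1}q(\gamma_n)|$. On this event,
\[
X_{n+1}\ge\tfrac{\sqrt3-1}2\,\sigma_n|\omega_{n+1}q(\gamma_n)|\ge\gamma\sigma_n\rho_{n+1}/12 .
\]
Hence $\sum\E[X_{n+1}|\FF_n]=\infty$. The $X_n$ are nonnegative and uniformly bounded, so L\'evy's extension of the Borel--Cantelli lemma gives $\sum X_n=\infty$ a.s. By \eqref{e:drift}, $(x_n)$ is a.s.\ unbounded.
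\end{proof}

\begin{remark}
We close with three observations.
\begin{enumerate}
\item With exact evaluations and $\beta\ge0$, the step sizes $\gamma_n=(n+1)^{-\beta}$ guarantee convergence for the monotone $\alpha$-H\"older operators if and only if $(1-\alpha)/2<\beta\le1/2$. So $\beta=1/2$ is the only exponent that works for every $\alpha$.
\item If $(\rho_n)$ is nonincreasing, the step sizes of Proposition \ref{p:C1}\ref{p:ii} satisfy $|\gamma_{n+1}-\gamma_n|\le\rho_n$. For adapted step sizes, (C1) therefore cannot be replaced by any nonincreasing bound on the increments that is not square summable. We do not claim that (C1) is necessary for each individual deterministic sequence.
\item The threshold $1/(2\mu)$ in (C2)(a) cannot be raised. Shehu \cite[Theorem 1]{Sh} gives a planar linear problem on which the exact iteration fails to converge for every constant step size $\gamma\ge1/(2\mu)$.
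\end{enumerate}
\end{remark}

\end{document}
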